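# RANDOMIZATION SPEEDS UP PREFERENCE CONTROL WITH MANY OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference control seeks a policy that is Pareto stationary and balanced along a user's preference ray. Computing every objective gradient for this purpose is expensive when there are many objectives. We study how many forward and backward passes suffice when the count is independent of the number of parameters and polylogarithmic in the number of objectives. We show that randomization gives a polynomial speedup, even though the objectives are smooth and every pass is exact. Our algorithm finds an $\epsilon$-stationary point of the nonconvex Tchebycheff objective in $\tilde O(\epsilon^{-22/9})$ passes, whereas every deterministic algorithm needs $\Omega(\epsilon^{-8/3})$. With additional forward passes, the number of backward passes drops to the single-objective rate $\tilde O(\epsilon^{-2})$. No dimension-independent number of forward passes gives a deterministic algorithm this saving. The algorithm reuses one random sketch of the gradients over many updates and repairs it by quasi-Newton corrections.

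## 1 INTRODUCTION

Preference control reinforcement learning (Anonymous, n.d.) trains a policy whose value vector follows a requested trade-off among $m$ objectives. Its update, PreCo, solves a min-norm problem over the objective gradients. With $M$ parameters, these gradients form an $m\times M$ matrix, so the authors solve the problem on the policy outputs instead. Their guarantees also concern policy-level gradients. This leaves a basic question: what does preference control cost at the parameter level if the Jacobian is too expensive to form?

The table lists pass counts for reaching $\epsilon$-stationarity of the Tchebycheff objective, in the Moreau sense defined in Section 2. Logarithms are omitted.

| Method | Passes |
|---|---|
| Prox-linear method with the full Jacobian | $m\epsilon^{-2}$ |
| Smoothing and acceleration (Drusvyatskiy and Paquette, 2019; Thekumparampil et al., 2019) | $\epsilon^{-3}$ |
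| Trust-region steps using the matrix-game solver of Karmarkar et al. (2026) | $\epsilon^{-8/3}$ |
| Lower bound for deterministic algorithms (Theorem 4.3) | $\epsilon^{-8/3}$ |
| **Our randomized algorithm (Theorem 4.1)** | $\boldsymbol{\epsilon^{-22/9}}$ |

The gain comes from sharing information between updates. A random forward pass measures all objectives, including those that will matter only later. These measurements become stale as the parameters move. We show that repairing them costs an amount quadratic in the distance travelled, provided we control the total weight of the objectives that become relevant.

## 2 PRELIMINARIES

**Preference control** Let $v(\theta)\in\mathbb R^m$ be the value of the policy with parameters $\theta\in\mathbb R^M$. Fix a preference direction $p>0$, scaled so that $\max_i p_i=1$, and put
$$f_i(\theta)=-v_i(\theta)/p_i,\qquad F(\theta)=\max_i f_i(\theta).$$
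Thus $-F(\theta)$ is the largest $t$ with $v(\theta)\ge tp$. We call $\theta$ **$(\epsilon,\delta)$-controlled** if some probability vector $w$ satisfies
$$\Big\|\sum_i w_i\nabla f_i(\theta)\Big\|\le\epsilon,\qquad F(\theta)-\langle w,f(\theta)\rangle\le\delta. \tag{1}$$
The first condition implies $\epsilon$-Pareto stationarity of $v$. The second requires the weights to concentrate on the objectives that lag furthest behind the preference.

**Regularity** Each $f_i$ is $G$-Lipschitz and has an $L$-Lipschitz gradient. The starting point satisfies $F(\theta_0)-\inf F\le\Delta$. No convexity is assumed. We take $\epsilon\le G$ and $\epsilon^2/L\le\delta\le\Delta$, and write
$$\kappa=\frac{G\epsilon}{L\delta},\qquad \Xi=100+m+\frac G\epsilon+\frac{L\Delta}{\epsilon^2}.$$
Let $\theta^+$ minimize $F+L\|\cdot-\theta\|^2$. The point $\theta$ is **$\epsilon$-stationary** if $2L\|\theta-\theta^+\|\le\epsilon$. The left side is the gradient norm of the Moreau envelope.

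**Passes** A *forward pass* at $(\theta,d)$ returns $f(\theta)$ and $(\langle\nabla f_i(\theta),d\rangle)_{i\le m}$. A *backward pass* at $(\theta,w)$, for any $w\in\mathbb R^m$, returns $\sum_iw_i\nabla f_i(\theta)$. These are the two modes of automatic differentiation. Passes are exact, as they are for a differentiable surrogate on a fixed batch. Other computation is not counted.

## 3 LEARNING WITH A REUSABLE SKETCH

The algorithm runs in stages. Each stage either finds a controlled point or lowers $F$ by a constant multiple of $\delta$. Its parameters are
$$c=8(1+\kappa)^{4/9},\quad n=\lceil\kappa^{2/3}\rceil,\quad \ell=\ln(3m),\quad\Lambda=32\ell,\quad R=\delta/7,\quad\tau=R/\Lambda,$$
$$\gamma=\sqrt L,\quad h=\frac1{c\gamma},\quad\beta=\frac{h^2}{\tau(1+\gamma h)},\quad\nu=\frac{\epsilon}{30\gamma},\quad K=\frac R{\nu^2},\quad D=\frac{22\delta}\epsilon,$$
$$\Gamma=\frac{h^2}\tau\big(L^2(n-1)^2D^2+GLD\big),\quad\eta=\frac1{1+1300\Gamma},\quad\chi=\frac{\eta\tau}{3\ell^2},\quad\iota=\frac\chi{26cK}.$$
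Note that $K\ge100$ and $K=\Theta(L\delta/\epsilon^2)$.

We add a scalar level $t$ and work with $x=(\theta,t/G)$. Then $t=\langle g_0,x\rangle$ for $g_0=(0,G)$. Let $J(\theta)$ have rows $(\nabla f_i(\theta),-G)$. It is the Jacobian of $f(\theta)-t\mathbf 1$ with respect to $x$.

### 3.1 Gram matrix estimation

**Sketch.** At the starting point $\theta^\circ$ of stages $1,n+1,2n+1,\dots$, compute the $m\times k$ matrix $Y$ with columns $J(\theta^\circ)g/\sqrt k$, using $k$ fresh standard Gaussian vectors $g$. Here $k=\lceil CG^2\sigma^{-2}\ln\Xi\rceil$ for a large absolute constant $C$, and $\sigma^2=\tau/(11000\Lambda h^2)$. The sketch is *accurate* if
$$\big|\|Y^\top\lambda\|-\|J(\theta^\circ)^\top\lambda\|\big|\le\sigma\|\lambda\|_1\qquad\text{for all }\lambda\in\mathbb R^m. \tag{2}$$

**Model.** We represent objective weights by pairs $\mathbf a=(a,r)$, through $\lambda=Ba+r$. Each stage starts with $B=m^{-1/2}I_m$ and appends columns to it. The quadratic form we need is
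$$P(\mathbf a)=\|a\|^2+\beta\|J(\theta)^\top(Ba+r)\|^2.$$
We write $P(\cdot,\cdot)$ for its bilinear form. Computing $P(\mathbf a,\cdot)$ takes one pass of each kind.

Each stage initializes a model $\hat P$ by the same formula, with $Y$ in place of $J(\theta)$. When a column $b$ is appended, with new coordinate $a'$, we extend the model by
$$\hat P((a,a'),r)=\hat P(a,r+a'b)+(a')^2. \tag{3}$$
The true form $P$ obeys the same rule.

**Correction.** Define the norm $N(\mathbf a)^2=\hat P(\mathbf a)+\|r\|_1^2/\eta$. Call $\mathbf a$ a *witness* if $|P(\mathbf a)-\hat P(\mathbf a)|>N(\mathbf a)^2/4$. Given a witness with $r\ne0$, first append the column $\sqrt\eta\,r/\|r\|_1$ and replace $\mathbf a$ by $((a,\|r\|_1/\sqrt\eta),0)$. In either case, apply the BFGS update
$$\hat P\leftarrow\hat P-\frac{\hat P(\mathbf a,\cdot)^2}{\hat P(\mathbf a)}+\frac{P(\mathbf a,\cdot)^2}{P(\mathbf a)}. \tag{4}$$

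### 3.2 Updating procedure

A stage simulates damped motion of $x$. Let $F_0$ be the value of $F$ at its start. The stage maintains:

- the level $t$ and a velocity $y$, both initially zero;
- a prediction $z$ of $f(\theta)-(F_0+t)\mathbf 1$, initially exact;
- records $\zeta\ge z$, initially zero, and budgets $u_i=e^{\zeta_i/\tau}/m$.

Writing $\rho_i=(z_i-\zeta_i)/\tau$, define the penalty
$$\Phi(z)=\frac\tau2\sum_iu_i(1+\rho_i)_+^2+X(z),\qquad X(z)=\frac\chi m\sum_ie^{\ell\rho_i}.$$
The conjugate of $X$ is $X^*(r)=\sum_ir_i\big[\zeta_i+\frac\tau\ell\big(\ln\frac{m\tau r_i}{\ell\chi}-1\big)\big]$.

A pair is *admissible* if $Ba\ge0$, $r\ge0$, and its coordinates on correction columns vanish. For such a pair, put
$$\mathcal G_z(\mathbf a)=\Phi(z)+\frac\tau2\|a\|^2+\langle Ba,\zeta-\tau\mathbf 1\rangle+X^*(r)-\langle\lambda,z\rangle.$$
The columns $b$ of $B$ that are not correction columns will always satisfy $\sum bb^\top=\operatorname{diag}(u)$. Hence $\mathcal G_z$ is a sum of two Fenchel–Young gaps, one in $a$ and one in $r$, each with minimum zero.

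One step has four parts.

1. **Solve a min-norm problem.** With $q(\lambda)=\big(y-h(g_0+J^\top\lambda)\big)/(1+\gamma h)$, consider
$$\min_{\mathbf a\text{ admissible}}\ \frac{1+\gamma h}2\|q(\lambda)\|^2+\mathcal G_z(\mathbf a)\quad\text{subject to}\quad\mathcal G_z(\mathbf a)\le\chi. \tag{5}$$
After division by $\tau$, and up to a constant, this minimizes $P/2+\Omega$. Here $\Omega$ is the sum of $X^*(r)/\tau$, a linear term computed in one forward pass, and the indicator of the feasible set. From any feasible $\mathbf a^0$, iterate
$$\mathbf a^{l+1}\in\arg\min_{\mathbf a}\ P(\mathbf a^l,\mathbf a)+\tfrac12\hat P(\mathbf a-\mathbf a^l)+\Omega(\mathbf a),\qquad \mathbf d^l=\mathbf a^{l+1}-\mathbf a^l. \tag{6}$$
Let $(\xi_a,\xi_r)$ represent the functional $(P-\hat P)(\mathbf d^l,\cdot)$. *Accept* $\mathbf a^{l+1}$ if $\max(\|\xi_a\|,\|\xi_r\|_\infty)^2\le\iota/(2\tau)$. Otherwise test $\mathbf d^l$ and, for $l\ge1$, the two vectors $\mathbf d^l/N(\mathbf d^l)\pm\mathbf d^{l-1}/N(\mathbf d^{l-1})$. If one is a witness, make a correction and restart (6).

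2. **Move.** The accepted pair solves (5) exactly after $\tau(\langle\xi_a,a\rangle+\langle\xi_r,r\rangle)$ is subtracted from the objective. By Slater's condition, the constraint $\mathcal G_z\le\chi$ in that problem has a multiplier $\mu\ge0$. Put $s=1/(1+\mu)$, $q=q(\lambda)$, and
$$x'=x+shq,\qquad z'=z+shJq,\qquad y'=y+s(q-y).$$
The step has *duration* $\alpha=s/c\le1/8$. It is *full* if $s=1$ and *short* otherwise.

3. **Raise the records.** Set $\zeta'=\max(\zeta,z')$. For each increased budget, append the column $\sqrt{u_i'-u_i}\,e_i$ to $B$.

4. **Test for termination.**
   - *Level test.* If $t'\le-R$, start a new stage from the point of $[x,x']$ with level $-R$.
   - *Window test.* Otherwise, call an iterate *calm* if $\|y\|\le\nu$. Divide the stage into consecutive windows, each ending at the first calm iterate at which its duration is at least one. If a window has just ended, and its steps have total *dissipation* $\sum d_j\le\nu^2$, where $d_j=\alpha_j\|q_j\|^2+\frac{s_j}2\|y_j-q_j\|^2$, output its first point.

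The algorithm stores only $O(1)$ vectors of length $M$.

## 4 THEORETICAL ANALYSIS

### 4.1 Convergence analysis

The first two lemmas hold for any sketch, any $c\ge8$ and any $\eta\in(0,1]$. All proofs are in Appendix B.

**Lemma 4.1.** *Every step satisfies $\lambda\ge0$ and $z'\le\zeta+\tau\mathbf 1$. Before the records are raised,*
$$\Phi(z')-\Phi(z)\le\langle\lambda,z'-z\rangle+\iota-\chi\mathbb 1[s<1],\qquad\langle\lambda,z'\rangle\ge-\tau\|\lambda\|_1-\tau.$$

**Lemma 4.2.** *A stage has at most $13cK+4R/\chi+1$ steps and path length at most $D$. At the start of every step, $\|u\|_1\le8\Lambda$. If the level test ends the stage, $F$ has decreased by at least $R/2$. If the window test ends it, the output is $(\epsilon,\delta)$-controlled.*

The bound on $\|u\|_1$ makes an old sketch cheap to repair.

**Lemma 4.3.** *With an accurate sketch, a stage makes at most $8\Lambda/\eta$ corrections. Every run of (6) reaches acceptance or a correction within $O(\log\Xi)$ iterations.*

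**Theorem 4.1.** *Suppose $\Delta\ge\delta(1+\kappa)^{2/3}$. Any output of the algorithm is $(\epsilon,\delta)$-controlled. With probability at least $1-1/\Xi$, it stops within*
$$O\!\left(\frac{L\Delta}{\epsilon^2}(1+\kappa)^{4/9}\log^5\Xi\right)$$
*passes, counting both kinds.*

**Remark 4.1.** Up to logarithms, a stage costs
$$K\left(c+\frac{n^2+\kappa}{c^2}+\frac{\kappa^2}{nc^2}\right).$$
The terms account for full steps, for corrections and short steps, and for the stage's share of a sketch. Balancing them gives the exponent $4/9$.

**Theorem 4.2.** *Take $c=8$ and $\eta=1$, and reset $\hat P$ from a fresh sketch at the current point before every step. With probability at least $1-1/\Xi$, this variant finds an $(\epsilon,\delta)$-controlled point using $\tilde O(L\Delta/\epsilon^2)$ backward passes and $\tilde O\big(\frac{L\Delta}{\epsilon^2}(1+\frac{G^2}{L\delta})\big)$ forward passes.*

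### 4.2 Necessity of randomization

Call an algorithm *dimension-free* if its total number of passes is bounded independently of $M$.

**Theorem 4.3.** *There is an absolute constant $c_0>0$ with the following property. Suppose $\delta\le c_0\Delta$, $L\Delta\le G^2$ and $\kappa\ge1/c_0$. For some $m$ polynomial in $\kappa L\Delta/\epsilon^2$, every deterministic dimension-free algorithm for finding $(\epsilon,\delta)$-controlled points needs*
$$\Omega\!\left(\frac{L\Delta}{\epsilon^2}\kappa^{2/3}\right)$$
*backward passes on some instance.*

**Corollary 4.1.** *Let $G=L=\Delta=1$. For some $m$ polynomial in $1/\epsilon$, a randomized algorithm finds an $\epsilon$-stationary point in $\tilde O(\epsilon^{-22/9})$ passes, while every deterministic algorithm needs $\Omega(\epsilon^{-8/3})$ passes in the worst case.*

### 4.3 Controllability analysis

**Remark 4.2.** Suppose the policy class has gradient domination, meaning that
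$$\langle w,f(\theta)-f(\theta')\rangle\le C_d\Big\|\sum_iw_i\nabla f_i(\theta)\Big\|+\epsilon_d$$
for all probability vectors $w$ and all $\theta,\theta'$. Then (1) gives $F(\theta)\le\inf F+\delta+C_d\epsilon+\epsilon_d$. Consequently, if $t^*p$ is an attainable value, the output satisfies
$$v(\theta)\ge(t^*-\delta-C_d\epsilon-\epsilon_d)\,p.$$
Without such a condition, the guarantee is local.

## 5 CONCLUSION

Random forward passes let preference control run polynomially faster than any deterministic method. We do not prove that $22/9$ is the optimal randomized exponent. The results concern exact passes and one preference at a time. The lower bound applies to the smooth function class of Section 2, and we do not claim that its instances are value functions of a particular MDP.

## REFERENCES

Anonymous. Customizing reinforcement learning agent with multi-objective preference control. Manuscript under review, n.d.

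R. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 1989.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.

M. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

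X. Lin, X. Zhang, Z. Yang, F. Liu, Z. Wang, and Q. Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. *ICML*, 2024.

D. Mahapatra and V. Rajan. Multi-task learning with user preferences: Gradient descent with controlled ascent in Pareto optimization. *ICML*, 2020.

S. Pan, T. Zheng, and J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.

M. Pilanci and M. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.

O. Sener and V. Koltun. Multi-task learning as multi-objective optimization. *NeurIPS*, 2018.

S. Sra. Positive definite matrices and the S-divergence. *Proc. AMS*, 2016.

K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Efficient algorithms for smooth minimax optimization. *NeurIPS*, 2019.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

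Q. Wu, Z. Gu, and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

## A RELATED WORKS

### A.1 Multi-objective optimization

EPO (Mahapatra and Rajan, 2020) follows a preference using all objective gradients. Sener and Koltun (2018), like PreCo, reduce the cost by working at an intermediate representation. Smooth Tchebycheff scalarization (Lin et al., 2024) uses one backward pass per update, but its smoothness constant grows as the tolerance shrinks.

### A.2 Oracle complexity

The closest algorithm is that of Karmarkar et al. (2026). It solves a ball–simplex matrix game deterministically in $\tilde O(\epsilon^{-2/3})$ products, matching the deterministic lower bound of Kornowski and Shamir (2024). We borrow its principle that a query should advance either the solution or a matrix model. Our speedup comes from a long sequence of related subproblems, so it does not settle the randomized complexity of one matrix game.

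Pan et al. (2026) and Wu et al. (2026) prove lower bounds for general nonconvex-concave problems. Our lower bound uses the zero-chain method of Carmon et al. (2020), a two-sided resisting oracle as in Kornowski and Shamir, and a difference chain with the same kernel vector as in Pan et al.

Randomization is known to help with component-wise access to finite sums (Woodworth and Srebro, 2016) and with general Lipschitz nonconvex functions (Jordan et al., 2023). In our setting, each pass accesses all objectives, and each objective is smooth.

### A.3 Sketching and quasi-Newton methods

Sketching a constrained quadratic problem follows Pilanci and Wainwright (2016). Reusing stale curvature is the idea behind lazy Hessian methods (Doikov et al., 2023). Byrd and Nocedal (1989) analyze BFGS with a trace and log-determinant potential. We use the S-divergence (Sra, 2016), whose derivative stays bounded when the target matrix moves.

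## B THEORETICAL PROOFS

### B.1 Proof for Lemma 4.1

Since $z\le\zeta$, we have $X(z)\le\chi$. Let $X_i$ be the $i$th summand of $X$. For feasible $r>0$, write $\tau r_i/\ell=X_i(z)e^{b_i}$. The $r$-part of $\mathcal G_z$ is $\sum_iX_i(z)(1-e^{b_i}+b_ie^{b_i})$. The inequality $1-e^b+be^b\ge e^b-(e-1)$ therefore gives
$$\tau\|r\|_1/\ell\le e\chi,\qquad\text{and hence}\qquad\|r\|_1\le\eta/\ell. \tag{7}$$
By continuity, (7) holds for every feasible pair.

The first term of (5) has gradient $-hJq$ in $\lambda$. By the multiplier rule, the accepted pair minimizes
$$\mathcal G_{z'}(\mathbf a)-s\tau\big(\langle\xi_a,a\rangle+\langle\xi_r,r\rangle\big)$$
over admissible pairs. Moreover, $\mathcal G_z=\chi$ if $s<1$.

The $a$-part is $\tau$-strongly convex, so it contributes at most $\tau\|\xi_a\|^2/2\le\iota/4$ to $\mathcal G_{z'}$. For the other part, $r=\nabla X(z'+s\tau\xi_r)$. Thus $X_i(z')=(\tau r_i/\ell)e^{-b_i'}$, where $b_i'=s\ell\xi_{r,i}$ and $|b_i'|\le0.01$. Its contribution is
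$$\sum_i\frac{\tau r_i}\ell(e^{-b_i'}-1+b_i')\le e\chi\ell^2\frac\iota{2\tau}\le\frac\iota2.$$
Hence $\mathcal G_{z'}\le\iota$. Also $X(z')\le e^{1.01}\chi\le3\chi$, which forces $z'\le\zeta+\tau\mathbf 1$.

The first displayed claim follows from $\Phi(z')-\Phi(z)-\langle\lambda,z'-z\rangle=\mathcal G_{z'}-\mathcal G_z$. For the second, $\mathcal G_{z'}\le\iota+\mathcal G_{\zeta-\tau\mathbf 1}$ and $\Phi(\zeta-\tau\mathbf 1)\le\chi$ give
$$\langle\lambda,z'\rangle\ge\langle\lambda,\zeta-\tau\mathbf 1\rangle-\chi-\iota.$$
Finally, $\lambda,\zeta\ge0$ and $\chi+\iota\le\tau$. □

### B.2 Proof for Lemma 4.2

**Energy.** Put $\mathcal E=t+\|y\|^2/2+\Phi(z)+\tau\|u\|_1/4$. Initially $\mathcal E\le13\tau/12$. The velocity update reads
$$\alpha(g_0+J^\top\lambda)=\gamma(y-y')-\gamma\alpha q. \tag{8}$$
It also satisfies $\frac12\|y'\|^2-\frac12\|y\|^2\le\langle q,y'-y\rangle-\frac s2\|y-q\|^2$.

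Raising a record by $\rho\tau$, where $0\le\rho\le1$, does not increase $X$. It changes the remaining energy by
$$\frac{\tau u_i}2\Big[\tfrac32(e^\rho-1)-2\rho-\rho^2\Big]\le0,$$
since $e^\rho-1\le\rho+\rho^2$. Combining these facts with Lemma 4.1 yields
$$\mathcal E_{j+1}-\mathcal E_j\le-d_j+\iota-\chi\mathbb 1[s_j<1].$$
As long as at most $13cK$ full steps precede $j$, it follows that
$$t_j+\tfrac12\|y_j\|^2+\tfrac\tau4\|u_j\|_1+\sum_{i<j}d_i+\tfrac\chi2\,\#\{i<j:s_i<1\}\le2\tau. \tag{9}$$
If $t_j>-R$, each term after $t_j$ is at most $2R$. In particular,
$$\|y_j\|\le2\sqrt R,\qquad\|u_j\|_1\le8\Lambda,\qquad\max_i\zeta_{j,i}\le\tau\ln(8m\Lambda)\le R/4-\tau.$$

**Number of steps.** We have $d_j\ge\alpha_j(\|q_j\|^2+\frac12\|y_j-q_j\|^2)\ge\alpha_j\|y_j\|^2/3$. Once a window has lasted one unit, all its further steps start at iterates that are not calm. So a complete or incomplete window with dissipation $\mathcal D$ lasts at most $9/8+3\mathcal D/\nu^2$.

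For a window that failed the test, this is at most $5\mathcal D/\nu^2$. The total duration up to $j$ is therefore at most $9/8+10K\le12K$. At most $12cK$ full steps precede $j$, so the hypothesis of (9) also holds at $j+1$. Induction proves (9) throughout the stage, and the step count follows.

**Level test.** If the last step is cut at level $-R$, reduce its duration proportionally. The corresponding convex combination of (9) at its endpoints gives $\sum\alpha_j\|q_j\|^2\le2R$. Since $x_{j+1}-x_j=\alpha_jq_j/\gamma$, the path length is at most $\gamma^{-1}\sqrt{12.5K\cdot2R}\le D$.

Let $Z(x)=f(\theta)-(F_0+t)\mathbf 1$. By smoothness, along the path,
$$\|Z(x)-z\|_\infty\le\tfrac12\sum_j\alpha_j^2\|q_j\|^2\le R/8. \tag{10}$$
The interpolated prediction at the cut is at most $R/4$ in every coordinate. There, $F-F_0\le-R+R/4+R/8\le-R/2$.

**Window test.** Consider a successful window with steps $j_0\le j<j_1$ and first point $\hat x$. Its duration $A$ lies in $[1,5]$, and its path length $\varrho$ is at most $\sqrt5\nu/\gamma$. Put $\bar\lambda=A^{-1}\sum\alpha_j\lambda_j$. Summing (8) gives
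$$\Big\|g_0+A^{-1}\sum_j\alpha_jJ_j^\top\lambda_j\Big\|\le3\gamma\nu=\epsilon/10.$$
The last coordinate shows that $\|\bar\lambda\|_1\ge1/2$. For $w=\bar\lambda/\|\bar\lambda\|_1$, the other coordinates give
$$\Big\|\sum_iw_i\nabla f_i(\hat\theta)\Big\|\le6\gamma\nu+L\varrho\le\epsilon.$$

Smoothness and (10) give $Z(\hat x)\ge z_{j+1}-J_j(x_{j+1}-\hat x)-(R/8+5\nu^2/2)\mathbf 1$. By Lemma 4.1 and $\nu^2\le R/100$,
$$\langle\lambda_j,Z(\hat x)\rangle\ge-\langle J_j^\top\lambda_j,x_{j+1}-\hat x\rangle-\tfrac R4\|\lambda_j\|_1-\tau.$$
Summation by parts gives
$$\sum_j\langle y_j-y_{j+1},x_{j+1}-\hat x\rangle=\sum_j\langle y_j,x_{j+1}-x_j\rangle-\langle y_{j_1},x_{j_1}-\hat x\rangle\le4\varrho\sqrt R.$$
The levels in the window differ by at most $2R$. Hence (8) implies
$$\sum_j\alpha_j\langle J_j^\top\lambda_j,x_{j+1}-\hat x\rangle\le4\gamma\varrho\sqrt R+\gamma^2\varrho^2+2RA\le2.95RA.$$
Therefore $\langle w,Z(\hat x)\rangle\ge-R/4-3R/\|\bar\lambda\|_1\ge-6.25R$. Since $\max_iZ_i(\hat x)\le3R/8$, the gap in (1) is at most $7R=\delta$. □

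### B.3 Proof for Lemma 4.3

For positive definite matrices, define
$$\mathcal S(P,Q)=\ln\det\frac{P+Q}2-\frac12\ln\det P-\frac12\ln\det Q.$$
This is nonnegative and invariant under simultaneous congruence.

**Lemma B.1.**

1. *If $Q'$ is the BFGS update of $Q$ toward $P$ along $a\ne0$, then $\mathcal S(P,Q')\le\mathcal S(P,Q)-\mathcal S(a^\top Pa,a^\top Qa)$.*
2. *$\mathcal S(I+AA^\top,I+A'A'^\top)\le\|A-A'\|_F^2/4$.*
3. *If $P,P'\succeq I$, then $|\mathcal S(P',Q)-\mathcal S(P,Q)|\le\|P'-P\|_*/2$, where $\|\cdot\|_*$ is the nuclear norm.*

*Proof.* Write $P_{2|1}$ for the Schur complement of a block $P_{11}$. It is a partial minimum of a quadratic form, so it is concave in $P$. Together with $\det P=\det P_{11}\det P_{2|1}$, this gives
$$\mathcal S(P,Q)\ge\mathcal S(P_{11},Q_{11})+\mathcal S(P_{2|1},Q_{2|1}). \tag{11}$$

For part 1, use a basis consisting of $a$ and its $P$-orthogonal complement. In this basis, $P=P_{11}\oplus P_{2|1}$ and $Q'=P_{11}\oplus Q_{2|1}$. Apply (11).

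For part 2, consider $\begin{pmatrix}I&A^\top\\A&I+AA^\top\end{pmatrix}$ and its analogue for $A'$. Both have determinant one. Their average has determinant $\det(I+(A-A')(A-A')^\top/4)$. Apply (11) with the lower blocks first, and use $\ln\det(I+H)\le\operatorname{tr}H$.

For part 3, the gradient in $P$ is $(P+Q)^{-1}-P^{-1}/2$. Its operator norm is at most $1/2$ along $[P,P']$. □

**Number of corrections.** Suppose the count exceeds $8\Lambda/\eta$, and stop just after the first correction at which it does. Let $B_*$ be the matrix at that time. Its columns satisfy
$$W:=\sum_b\|b\|_1^2=\|u\|_1+\eta\,\#\{\text{corrections}\}\le17\Lambda.$$

At an earlier time, write $B_*=[B,B']$. Associate to each current form $T$ the form
$$T^\sharp(a,a')=T(a,B'a')+\|a'\|^2.$$
All these forms live on one fixed space. Rule (3) leaves $T^\sharp$ unchanged, and (4) is an ordinary BFGS update of $\hat P^\sharp$ toward
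$$P^\sharp=I+\beta B_*^\top JJ^\top B_*.$$

For the analysis, initialize $Q=I+\beta B_*^\top J(\theta^\circ)J(\theta^\circ)^\top B_*$. Update $Q$ along the same directions and toward the same targets as $\hat P^\sharp$. We have $\|B_*a\|_1\le\sqrt W\|a\|$ and $\sigma\sqrt{\beta W}\le0.04$. Hence (2) gives, initially,
$$0.9Q\preceq\hat P^\sharp\preceq1.1Q.$$
These inequalities persist, because BFGS minimizes each form along the same line and then adds the same nonnegative form. No independence between the sketch and the updates is needed.

Along a correction direction, the ratio $P^\sharp/\hat P^\sharp$ lies outside $[3/4,5/4]$. The ratio $P^\sharp/Q$ therefore lies outside $[0.825,1.125]$. By Lemma B.1(1), each correction lowers $\mathcal S(P^\sharp,Q)$ by at least $\mathcal S(1.125,1)>1/600$.

The stage starts within distance $(n-1)D$ of $\theta^\circ$. By Lemma B.1(2), the initial divergence is at most $\beta WL^2(n-1)^2D^2$.

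Now consider a move from $\theta$ to $\theta'$. Let $A$ and $A'$ be $B_*^\top$ times the Jacobians of $f$ at these points. The last column of $J$ is constant, so $P^\sharp$ changes by $\beta(A'A'^\top-AA^\top)$. Moreover,
$$\|A'A'^\top-AA^\top\|_*\le\|A'+A\|_F\|A'-A\|_F\le2GLW\|\theta'-\theta\|.$$
By Lemma B.1(3), all moves together add at most $\beta GLWD$ to the divergence. The number of corrections is thus at most $600\Gamma W\le10200\Gamma\Lambda<8\Lambda/\eta$, a contradiction.

**Iterations between corrections.** The Hessian of $X^*/\tau$ is $\operatorname{diag}(1/(\ell r_i))$. By (7) and Cauchy–Schwarz, $\Omega$ is $1/\eta$-strongly convex in $r$ with respect to $\|\cdot\|_1$. Subtracting consecutive optimality conditions of (6) gives
$$N(\mathbf d^l)^2\le(\hat P-P)(\mathbf d^{l-1},\mathbf d^l).$$
The two normalized test vectors have $N$-norm at most two. If neither is a witness, polarization gives $N(\mathbf d^l)\le N(\mathbf d^{l-1})/2$.

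Update (4) increases $\hat P$ by at most $P$. The bounds on $W$ and on the number of corrections, together with (2), therefore imply
$$P(\mathbf a),\ \hat P(\mathbf a)\le\Xi^{O(1)}(\|a\|+\|r\|_1)^2.$$
Two feasible pairs differ by at most $2$ in $a$, by strong convexity, and by at most $2\eta$ in $r$, by (7). So $N(\mathbf d^0)\le\Xi^{O(1)}$.

If $\mathbf d^l$ is not a witness, then $P(\mathbf d^l)\le\frac54N(\mathbf d^l)^2$. Cauchy–Schwarz for $P$ and $\hat P$ now bounds $\|\xi_a\|$ and $\|\xi_r\|_\infty$ by $\Xi^{O(1)}2^{-l}$. Since $\tau/\iota\le\Xi^{O(1)}$, acceptance follows within $O(\log\Xi)$ iterations. □

### B.4 Proof for Theorems 4.1 and 4.2

We use the matrix deviation inequality of Liaw et al. (2017). Let $A$ be a standard Gaussian matrix with $k$ rows, and let $T$ be a bounded symmetric set. With probability at least $1-2e^{-b^2}$,
$$\sup_{x\in T}\big|\|Ax\|-\sqrt k\|x\|\big|\le C'\Big(\mathbb E\sup_{x\in T}\langle g,x\rangle+b\sup_{x\in T}\|x\|\Big),$$
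where $g$ is standard Gaussian and $C'$ is absolute.

Condition on the past and take $T=\{J(\theta^\circ)^\top\lambda:\|\lambda\|_1\le1\}$. Its radius is at most $\sqrt2G$, and the expectation is at most $2G\sqrt{\ln(2m)}$. Both algorithms draw at most $\Xi^{O(1)}$ sketches. For large enough $C$, all are accurate with probability at least $1-1/\Xi$.

By Lemma 4.2, any output is correct and there are at most $14\Delta/\delta+1$ stages.

For Theorem 4.1, substitution gives
$$\Gamma=O\big(\ell K(\kappa^{4/3}+\kappa)/c^2\big)=O(\ell cK).$$
A stage therefore has $O(\ell^4cK)$ steps and $O(\ell^2cK)$ corrections. Each costs $O(\log\Xi)$ passes. Since $\kappa^2\le nc^3$, a sketch costs
$$k=O\big(1+\ell^2K\kappa^2c^{-2}\log\Xi\big)=O(\ell^2ncK\log\Xi).$$
The assumption on $\Delta$ ensures that there are $O(\Delta/(n\delta))$ sketches. Summing proves the theorem.

For Theorem 4.2, we have $\|Ba+r\|_1^2\le(8\Lambda+1)(\|a\|^2+\|r\|_1^2)$. By (2), the norms $(P+\|r\|_1^2)^{1/2}$ and $N$ differ by at most $0.04N$. There are no witnesses, and the last part of B.3 gives $O(\log\Xi)$ iterations per step. A stage has $O(K+\ell^3)$ steps, and each sketch uses $\tilde O(1+G^2/(L\delta))$ forward passes and no backward passes. □

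### B.5 Proof for Theorem 4.3

Auxiliary notation in this subsection is local.

**Construction.** Fix a smooth nondecreasing function $s$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$, and $s'\le2$. Define
$$\phi(x)=\int_{-\infty}^xs(1-|t|)\,dt,\quad\psi(x)=\int_{-\infty}^xs(t-3)\,dt,\quad\beta(x)=xs(x),\quad\lambda(x)=1-s(x-2).$$
Then $0\le\phi\le2$, $\phi'(0)=1$, $(x-4)_+\le\psi(x)\le\beta(x)\le|x|$, and $0\le\beta'\le3$.

Order $N=T(Kn+1)$ coordinates into $T$ blocks, where $n\ge2$. Block $j$ consists of $K$ *links* in $\mathbb R^n$, followed by an *exit* coordinate $e_j$. For a link $x$, write $a=x_1$ and $b=x_n$, and put
$$\omega=(1,n^{-1/2},\dots,n^{-1/2},1),\qquad\xi=x-\beta(b)\omega,\qquad(Ex)_i=\frac{x_i}{\omega_i}-\frac{x_{i+1}}{\omega_{i+1}}.$$
Thus $\|\omega\|\le\sqrt3$, $E\omega=0$, and $\sum_i(Ex)_i=a-b$. Stack the vectors $Ex$ of block $j$ into $y_j$. A superscript minus denotes the preceding coordinate in the overall order. For the first coordinate, set $\lambda(a^-)=0$.

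Let $U_j$ have $4N$ rows and one column for each coordinate of $y_j$. Its columns will be orthogonal, with entries in $[-1,1]$ and squared norms at least $2N$. Put $Z=400K$ and $\sigma_j=s(2e_j/Z-1)$. The $m=8NT$ objectives are $f_{j,i,\pm}=C+H_j+O_{j,i,\pm}$, where
$$C=\frac1{20}\sum_{\text{links}}\Big[\sqrt{1+\|\xi\|^2}-1+2\beta(b)-2\psi(b)\Big]+\sum_j\big[-e_j+\psi(e_j-Z)+\lambda(e_j^-)\phi(e_j)\big],$$
$$H_j=-\frac Z8\Big[\sigma_j+\sum_{l<j}(1-\sigma_l)\Big],$$
$$O_{j,i,\pm}=\sum_{\text{links of }j}\big[-a+\psi(b)+\lambda(a^-)\phi(a)\big]\pm3\sqrt{2Kn}\,(U_jy_j)_i.$$

Let $X_j=\sum_{\text{links of }j}|a-b|$. We have $X_j\le\sqrt{Kn}\|y_j\|$ and $\|U_jy_j\|_\infty\ge\|y_j\|/\sqrt2$. Hence
$$\max_{i,\pm}O_{j,i,\pm}\ge2X_j-4K. \tag{12}$$

Each nonlinear summand has a uniformly bounded gradient and Hessian. Within one objective, each link or exit occurs in $O(1)$ summands. Every objective is therefore $C_1$-smooth for an absolute $C_1\ge1$, and $O(\sqrt{TK}+Kn^{3/2})$-Lipschitz. Also $C\ge-T(Z+4)$, so (12) gives $F(0)-\inf F\le500TK$.

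**Lemma B.2.** *No point with $e_T<Z$ is $(1/20,K)$-controlled.*

*Proof.* Suppose $w$ certifies such a point. Let $g$ be the weighted gradient and $W_j$ the total weight of block $j$.

If $e_j<Z$, every objective has derivative at most $-1/2+\lambda(e_j^-)\phi'(e_j)$ in $e_j$. Since $\|g\|\le1/20$, this forces $|e_j|<1$ and $e_j^-<3$. In particular, every $\sigma_j$ is zero or one. Let $j^*$ be the first block with $e_{j^*}<Z$. Then $H_{j^*}=0$, and $H_j\le-50K$ for all other blocks.

Take the first link of block $j^*$ with $b<3$. It has $\lambda(a^-)=0$. Along $\omega$ in this link, the derivative of $C$ is at most $(2\sqrt3+6)/20<1/2$. The derivative of $O_{j^*,i,\pm}$ is at most $-1$, and all other terms are constant. Thus $-0.1\le\langle g,\omega\rangle\le1/2-W_{j^*}$, so $W_{j^*}\le0.6$.

Let $\bar O$ be the $w$-average of the terms $O_{j,i,\pm}$, and let $\bar X=\sum_jW_jX_j$. We have $F\ge C-4K$ and $\langle w,f\rangle\le C-20K+\bar O$. The gap in (1) is also at least $\sum_jW_j\max_{i,\pm}O_{j,i,\pm}-\bar O$. Since that gap is at most $K$,
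$$\bar O\ge15K,\qquad\bar O\ge2\bar X-5K. \tag{13}$$

Now differentiate along the vector $\boldsymbol\xi$ that equals $\xi$ on each link and zero on the exits. The last coordinate $\xi_n=b-\beta(b)$ vanishes for $b\ge1$. Hence all terms containing $\psi'$ or $\lambda'$ vanish, and $\beta'(b)\xi_n\ge0$. Each link bracket in $C$ has derivative at least
$$\frac{\|\xi\|^2}{\sqrt{1+\|\xi\|^2}}+(2-\sqrt3)\beta'(b)\xi_n\ge\sqrt{1+\|\xi\|^2}-1.$$
By subadditivity of $t\mapsto\sqrt{1+t}-1$, these sum to at least $\|\boldsymbol\xi\|-1$.

The term involving $U_j$ has derivative equal to its value, because $E\xi=Ex$. Each bracket in $O_{j,i,\pm}$ has derivative $(-1+\lambda(a^-)\phi'(a))(a-\beta(b))$. If $\phi'(a)\ne0$, then $|a|\le1$ and $|a-\beta(b)|\le2+|a-b|$. So this derivative is at least the bracket's value minus $4+|a-b|$. By (13),
$$\langle g,\boldsymbol\xi\rangle\ge\frac{\|\boldsymbol\xi\|-1}{20}+\bar O-4K-\bar X\ge\frac{\|\boldsymbol\xi\|-1}{20}+K>\frac{\|\boldsymbol\xi\|}{20}.$$
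This contradicts $\|g\|\le1/20$. □

**Resisting oracle.** Apart from the terms involving $U_j$, the objectives have the zero-chain property: at a point supported on the first $t-1$ coordinates, their gradients are supported on the first $t$. This follows from $\phi'(0)=\lambda(0)=1$ and $\beta'(0)=\psi'(0)=\lambda'(0)=0$.

Run a deterministic algorithm on $f(V^\top\theta)$ from $\theta_0=0$, where $V$ has orthonormal columns. Suppose it makes fewer than $N$ backward passes and at most $N'$ passes in total. Take $M=2N'+N+1$. Index each column of $U_j$ by the first coordinate in its row of $E$. At the $t$th backward pass, make two choices.

- Choose the unit vector $V_t$ orthogonal to its predecessors and to all points and directions queried so far.
- If column $t$ of some $U_j$ exists, choose it orthogonal to the earlier columns of $U_j$ and to the vectors $(w_{j,i,+}-w_{j,i,-})_i$ of the first $t$ backward passes.

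The second choice imposes at most $2N$ linear equations. A vertex of the resulting section of $[-1,1]^{4N}$ has at least $2N$ entries equal to $\pm1$, so a suitable column exists. After the algorithm stops, complete $V$ and the $U_j$ in the same way, with the remaining columns of $V$ also orthogonal to the output.

At the $t$th backward pass, $V^\top\theta$ is supported on the first $t-1$ coordinates, and the weights annihilate all columns of the $U_j$ with index at least $t$. The answer thus depends only on choices already made. A forward pass following $t$ backward passes involves only coordinates and columns with index at most $t$, so its answer is determined as well.

All answers are therefore consistent with the completed instance. The output has $e_T=0$, and Lemma B.2 applies.

**Scaling.** Put $\epsilon_1=20\epsilon$ and use the objectives
$$\frac{C_1\epsilon_1^2}L\,f\Big(\frac{LV^\top\theta}{C_1\epsilon_1}\Big),\qquad K=\Big\lceil\frac{L\delta}{C_1\epsilon_1^2}\Big\rceil,\quad T=\lfloor c_1\Delta/\delta\rfloor,\quad n=\lfloor c_1\kappa^{2/3}\rfloor.$$
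They are $L$-smooth, have initial gap $O(c_1\Delta)$, and have Lipschitz constant $O(\sqrt{c_1L\Delta}+c_1^{3/2}G)$. Choose $c_1$ small enough to meet the assumptions of Section 2. Then choose $c_0$ so that $T\ge1$ and $n\ge2$.

An $(\epsilon,\delta)$-controlled point rescales to a $(1/20,K)$-controlled point. Since $N=\Theta(L\Delta\epsilon^{-2}\kappa^{2/3})$, the theorem follows. □

### B.6 Proof for Corollary 4.1

Let $\theta$ be $(\epsilon,\epsilon^2/L)$-controlled, and put $d=\|\theta-\theta^+\|$. Strong convexity of the proximal problem and (1) give
$$F(\theta)-\frac{\epsilon^2}L-\epsilon d-\frac L2d^2\le F(\theta^+)\le F(\theta)-\frac{3L}2d^2.$$
Thus $2Ld\le4\epsilon$. Applying Theorem 4.1 with $\epsilon/4$ in place of $\epsilon$ and $\delta=\epsilon^2/(16L)$ proves the upper bound.

Conversely, if $\theta$ is $\epsilon$-stationary, the optimality condition for $\theta^+$ shows that $\theta^+$ is $(\epsilon,0)$-controlled. Use the instance of B.5 with $\delta=\epsilon^2/L$. An output with $e_T=0$ has $|e_T|\le1/(40C_1)<Z$ at its proximal point, contradicting Lemma B.2. □
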